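# Equilibrium Closure and the Knapsack Game: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dragotto and Scatamacchia state two theorems on pure Nash equilibria in Integer Programming Games. The first describes the *equilibrium closure*, the polytope behind their ZERO Regrets algorithm. We show that two of its three claims are false as printed, so its literal statement has no proof. We amend both claims and prove the amended theorem in a few lines. The second theorem says that deciding whether a Knapsack Game has a pure equilibrium is $\Sigma_2^p$-complete. We give a simpler proof of it at full strength, directly from quantified satisfiability. The reduction adds one item to the textbook encoding of 3SAT as Subset Sum and uses no result on bilevel knapsack problems.

## 1 Introduction

When agents with conflicting interests make discrete decisions, a natural prediction is a Pure Nash Equilibrium (*PNE*): a choice of strategies that no agent can improve upon alone. If the strategies are given implicitly by linear constraints, two questions arise. One is how to describe the *PNE*s by linear inequalities. The other is how hard it is to decide whether a *PNE* exists. We study both for the Integer Programming Games (*IPG*s) of Definition 1.

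**Definition 1 (*IPG*).** There are $n$ players, who move simultaneously. Player $i$ chooses $x^i$ from a finite, nonempty set $\mathcal X^i=\{x^i\in\mathbb Z^m: A^ix^i\le b^i\}$ and maximizes a payoff $u^i(x^i,x^{-i})$, where $x^{-i}$ collects the choices of the other players.

**Literature.** Köppe et al. [9] introduced *IPG*s, and Carvalho et al. [3] proved that the existence of a *PNE* is $\Sigma_2^p$-complete for them. Dragotto and Scatamacchia [5] designed the cutting plane algorithm ZERO Regrets and justified it through a theorem on the equilibrium closure [5, Theorem 1]. Hao et al. [8, Proposition 1] extended the description by inequalities to games with shared constraints. Their statement concerns the convex hull of the lifted equilibria, which, as we show, can differ from the set used in [5].

Dragotto and Scatamacchia also proved $\Sigma_2^p$-completeness for the Knapsack Game (*KPG*) [5, Theorem 2]. Theirs is the only earlier proof we know. Its last step is short, but it rests on a chain of reductions. Eggermont and Woeginger [6] proved the hardness of Subset-Sum-Interval. Caprara et al. [2] reduced that problem to the DeNegre bilevel knapsack problem. Finally, [5] normalizes the bilevel instance and converts it into a game with one extra item.

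The closest precursor of our reduction is due to Carvalho et al. [4, Theorem 9]. We borrow two ideas from it: a dominant payoff term makes one player copy the other, and a light item detects whether a knapsack can be filled exactly. Their game has a variable capacity and destroys equilibria through an unbounded variable, so it is not a *KPG*. We use matching pennies instead, a standard device in such reductions (e.g., Schoenebeck and Vadhan [10]).

**Contributions.** We treat both theorems of [5], following the definitions and numbering of its arXiv version.

(i.) The closure theorem cannot be proved as printed: Examples 1 and 2 refute its third and second claims. Theorem 1 amends these claims, and the examples show that each amendment is needed. Its proof uses one set identity and one tight inequality. Parts (i.) and (iii.) of Theorem 1 are essentially contained in [8], and we claim no novelty for them. The correctness of ZERO Regrets is unaffected.

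(ii.) We prove the complexity theorem in full, replacing the chain above by a single reduction from the canonical $\Sigma_2^p$-complete problem. The first player needs no knapsack constraint, and its payoff involves only one item.

Section 2 fixes the notation, Section 3 covers the closure, and Section 4 covers the *KPG*. Section 5 concludes.

## 2 Definitions

**Equilibria.** Let $\mathcal X=\prod_i\mathcal X^i$ be the set of *profiles*. A strategy $s\in\mathcal X^i$ is a *best-response* to $x^{-i}$ if it maximizes $u^i(\cdot,x^{-i})$ over $\mathcal X^i$. A profile $x$ is a *PNE* if every $x^i$ is a best-response to $x^{-i}$. We write $\mathcal N$ for the set of *PNE*s, and $\mathcal B^i$ for the strategies of $i$ that are best-responses to at least one $x^{-i}$.

**Polyhedra.** We write $\operatorname{conv}$ for the convex hull, $\operatorname{int}$ for the interior in the ambient space, and $\operatorname{proj}_x$ for the projection onto the $x$ variables.

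**Complexity.** Numbers are encoded in binary, and $w(D)=\sum_{j\in D}w_j$. The only external result we use is that the following problem is $\Sigma_2^p$-complete. It is due to Stockmeyer [12] and Wrathall [13], who state it for the negated formula in disjunctive normal form.

**Definition 2 ($QSAT_2$).** Given a formula $\varphi(\alpha,\beta)$ in conjunctive normal form with at most three literals per clause, decide whether some assignment of the variables $\alpha$ makes $\varphi(\alpha,\cdot)$ unsatisfiable.

## 3 Lifted Space and Equilibrium Closure

### 3.1 The Original Statement

We keep the setting of [5, Section 3], where auxiliary variables $z$ linearize the payoffs. The lifted space $\mathcal K$ consists of the points $(x,z)$ of a rational polyhedron that meet integrality requirements on $x$ and on a prescribed subset of the $z$ variables. Each profile $x$ has a unique lift $\lambda(x)=(x,z(x))$, and $\mathcal K=\lambda(\mathcal X)$. The lifts are rational, since fixing the integer variables leaves a rational polyhedron with a single point.

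As in [5], the inequalities $u^i(s,x^{-i})\le u^i(x^i,x^{-i})$ are linear in the lifted space. That is, for every player $i$ and every $s\in\mathcal X^i$, there is an affine function $g^i_s$ such that

$$g^i_s(\lambda(x))=u^i(s,x^{-i})-u^i(x^i,x^{-i})\qquad\text{for all }x\in\mathcal X. \tag{1}$$

The *equilibrium closure* and the *perfect equilibrium formulation* of [5] are, respectively,

$$P^e=\operatorname{conv}\{p\in\mathcal K:\ g^i_s(p)\le0\ \text{ for all } i \text{ and } s\in\mathcal B^i\},$$

$$\mathcal E=\{(x,z)\in\operatorname{conv}(\mathcal K):\ x\in\operatorname{conv}(\mathcal N)\}.$$

For $\mathcal N\neq\emptyset$, Theorem 1 of [5] claims that (i.) $P^e$ is a rational polyhedron, (ii.) no point $(x,z)\in\operatorname{int}(P^e)$ has $x\in\mathbb Z^{nm}$, and (iii.) $P^e=\mathcal E$.

### 3.2 The Amended Theorem

Claim (i.) stands. In claim (ii.), we exclude the games in which every profile is a *PNE*, and we also impose the integrality requirements on $z$. In claim (iii.), we lift the equilibria before taking their convex hull.

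**Theorem 1.** *For any IPG with a lifted space as above:*

*(i.) $P^e$ is a rational polytope;*

*(ii.) if $\mathcal N\ne\mathcal X$, no point of $\operatorname{int}(P^e)$ meets the integrality requirements of $\mathcal K$;*

*(iii.) $P^e=\operatorname{conv}(\lambda(\mathcal N))$. In particular, $\operatorname{proj}_x(P^e)=\operatorname{conv}(\mathcal N)$ and $P^e\subseteq\mathcal E$.*

*Proof.* If $x$ is a *PNE*, then $g^i_s(\lambda(x))\le0$ for all $i$ and all $s\in\mathcal X^i$. Otherwise, some player $i$ gains by switching to a best-response $s\in\mathcal B^i$, and $g^i_s(\lambda(x))>0$. Hence

$$\{p\in\mathcal K:\ g^i_s(p)\le0\ \text{ for all } i \text{ and } s\in\mathcal B^i\}=\lambda(\mathcal N). \tag{2}$$

*Proof of (i.) and (iii.)* Take convex hulls in (2). The set $\lambda(\mathcal N)$ is finite and rational, and projection commutes with taking convex hulls.

*Proof of (ii.)* A point of $P^e$ that meets the integrality requirements lies in $\mathcal K$, so it equals $\lambda(\bar x)$ for a profile $\bar x$. Since $\mathcal N\ne\mathcal X$, some player $i$ has different payoffs at two profiles that differ only in its own strategy. By (1), the affine function $g^i_{\bar x^i}$ takes different values at their lifts, so it is not constant. It is nonpositive on $\lambda(\mathcal N)$, hence on $P^e$, and therefore negative on $\operatorname{int}(P^e)$. But it vanishes at $\lambda(\bar x)$. ∎

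Identity (2) is all that ZERO Regrets needs. The algorithm only tests points of the finite set $\mathcal K$, and each cut removes the tested point while keeping $\lambda(\mathcal N)$. The next two examples show that the printed claims fail.

**Example 1 (claim (iii.) fails).** Let $x^1,x^2\in\{0,1\}$ and $u^1=u^2=x^1x^2$. This is a *KPG* with one item. The linearization $z=x^1x^2$ used in [5] gives

$$\mathcal K=\{(0,0,0),\,(1,0,0),\,(0,1,0),\,(1,1,1)\}.$$

Here $\mathcal N=\{(0,0),(1,1)\}$, so $P^e=\{(t,t,t):0\le t\le1\}$. The point $q=(\tfrac12,\tfrac12,0)$ is the midpoint of $(1,0,0)$ and $(0,1,0)$, and it projects into $\operatorname{conv}(\mathcal N)$. Thus $q\in\mathcal E\setminus P^e$.

The point $q$ also violates $x^2\le z$, which is player 1's inequality for $s=1$. So these inequalities need not be valid for $\mathcal E$, contrary to [5, Proposition 1]. The gap there is that a decomposition of $x$ into equilibria need not lift to a decomposition of $(x,z)$.

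**Example 2 (claim (ii.) fails).** Take $\mathcal X^1=\mathcal X^2=\{0,1,2\}$, zero payoffs, and no auxiliary variables. Then $(1,1)$ is interior to $P^e=[0,2]^2$, so the hypothesis $\mathcal N\ne\mathcal X$ cannot be dropped.

Under that hypothesis, integrality of $x$ alone still does not suffice. Let $\mathcal X^1=\{-1,0,1\}$, $\mathcal X^2=\{-1,0,1,2\}$, $u^1=x^1x^2$, and $u^2=0$. We use the integer variables $z_1=\lceil x^2/2\rceil$ and $z_2=x^1x^2$.

This is an admissible lifted space. The four pairs $(x^2,z_1)$ are the vertices, and the only integer points, of the parallelogram $0\le z_1\le1$, $0\le 2z_1-x^2\le1$. Hence an integer point of $\operatorname{conv}(\lambda(\mathcal X))$ is a combination of lifts with a common $x^2$. It then satisfies $z_2=x^1x^2$ and is itself a lift. Moreover, (1) holds with $g^1_s=sx^2-z_2$ and $g^2_s=0$.

The *PNE*s are $(-1,-1)$, $(1,1)$, $(1,2)$, and the three profiles with $x^2=0$. Therefore $P^e$ is the convex hull of

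$$(-1,0,0,0),\quad(1,0,0,0),\quad(-1,-1,0,1),\quad(1,1,1,1),\quad(1,2,1,2).$$

The first two points span the $x^1$-axis, and the last three coordinates of the other points form a matrix of determinant $-2$. So $P^e$ is a full-dimensional simplex. The positive weights $\tfrac18(1,2,3,1,1)$ give the interior point $(0,0,\tfrac14,\tfrac34)$, whose $x$ part is integer.

**When the Printed Claims Hold.** By Theorem 1, the printed claim (ii.) holds if $\mathcal N\neq\mathcal X$ and the $z$ variables are continuous or absent. It also holds whenever some $x^i_j$ is binary, because interior points then satisfy $0<x^i_j<1$.

The printed claim (iii.) holds if $\mathcal N=\mathcal X\cap F$ for a face $F$ of $\operatorname{conv}(\mathcal X)$, as happens in [5, Example 2]. To see this, write a point of $\mathcal E$ as a convex combination of lifts with positive weights. Its projection lies in $F$, so every profile involved lies in $F$, and hence in $\mathcal N$.

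## 4 The Knapsack Game

In the *KPG*, player $i$ solves

$$\max_{x^i\in\{0,1\}^m}\Big\{\sum_{j}p^i_jx^i_j+\sum_{k\ne i}\sum_jC^i_{k,j}x^i_jx^k_j\ :\ \sum_jw^i_jx^i_j\le b^i\Big\},$$

where $p^i_j$, $w^i_j$ and $b^i$ are nonnegative integers, and the $C^i_{k,j}$ are integers of either sign.

**Theorem 2.** *The existence of a PNE in the KPG is $\Sigma_2^p$-complete. This holds already for two players, when the first player's capacity constraint is redundant and its payoff involves a single item.*

### 4.1 From Formulas to Weights

We start from the textbook reduction of 3SAT to Subset Sum (e.g., Sipser [11]). It is known that Subset Sum with two quantifier blocks is $\Sigma_2^p$-hard; see Berman et al. [1], and Grüne et al. [7] for a general principle. We prove the form we need.

**Lemma 1.** *From a $QSAT_2$ instance, one can compute in polynomial time disjoint item sets $R$ and $Q$, positive integer weights $w$, and an integer $T>w(R)$, such that the instance has answer yes if and only if*

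$$\text{for some }D\subseteq R,\text{ no subset of }Q\text{ has weight }T-w(D). \tag{3}$$

*Proof.* By adding an unused variable, we may assume that $\beta$ is nonempty. We write numbers in base 10, with one digit per variable and one per clause. Unspecified digits are 0.

Each variable gives two items, one per literal. A literal has a 1 in the digit of its variable and in the digit of every clause containing it. Each clause gives two slack items, each with a 1 in the digit of that clause. The target $T$ has a 1 in every variable digit and a 3 in every clause digit.

Each digit sums to at most 5 over all items, so no carries occur. Hence a set of literals can be completed by slack items to weight $T$ exactly when it contains one literal per variable and at least one literal per clause, that is, when it is a satisfying assignment.

Let $R$ consist of the unnegated literals of $\alpha$, and let $Q$ consist of all other items. A set $D\subseteq R$ encodes the assignment of $\alpha$ whose true variables are those in $D$. This assignment extends to a satisfying one exactly when some subset of $Q$ weighs $T-w(D)$. Finally, no digit of $w(R)$ exceeds that of $T$, and the digits of $\beta$ are smaller, so $w(R)<T$. ∎

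### 4.2 From Weights to Equilibria

*Proof of Theorem 2.* A *PNE* exists if and only if there is a feasible profile such that every feasible unilateral deviation is unprofitable. Feasibility and payoffs can be evaluated in polynomial time, so the problem is in $\Sigma_2^p$.

For hardness, take the data of Lemma 1 and add an item $0$ of weight $w_0=1$. The players choose binary vectors $x$ and $y$, both indexed by $\{0\}\cup R\cup Q$. Player 1 has zero weights and zero capacity, so every $x$ is feasible. The two problems are

$$\max_x\ \{x_0-2x_0y_0\},\qquad\quad \max_y\Big\{\sum_{j\in Q}w_jy_j+(T+1)\sum_{j\in R\cup\{0\}}x_jy_j\ :\ \sum_jw_jy_j\le T\Big\}.$$

This is a *KPG* instance, computable in polynomial time.

**Best-responses.** Given $x$, call the items of $D=\{j\in R\cup\{0\}:x_j=1\}$ *marked*. They fit together in player 2's knapsack, because $w(D)\le w(R)+1\le T$. Let

$$h(D)=\max\{w(F):\ F\subseteq Q,\ w(F)\le T-w(D)\}.$$

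The best-responses are as follows.

(a) $x$ is a best-response to $y$ if and only if $x_0=1-y_0$.

(b) A feasible $y$ is a best-response to $x$ if and only if it packs all marked items and its items from $Q$ weigh $h(D)$.

Statement (a) is immediate. For (b), each marked item earns $T+1$, the packed items of $Q$ earn their total weight, which is at most $T$, and the other items earn nothing. So omitting a marked item is worse than packing $D$ alone, and the best packings containing $D$ are those with the heaviest part in $Q$.

Condition (3) says that $h(D)\le T-w(D)-1$ for some $D\subseteq R$. We show that this is equivalent to the existence of a *PNE*.

**Condition (3) holds.** Let player 1 select such a set $D$. Let player 2 select $D$, a subset of $Q$ of weight $h(D)$, and item $0$. This packing weighs $w(D)+h(D)+1\le T$. Since $x_0=0$ and $y_0=1$, the profile is a *PNE* by (a) and (b).

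**The game has a *PNE*.** Let $(x,y)$ be a *PNE* with marked set $D$. If $x_0=1$, then (b) gives $y_0=1$, contradicting (a). Hence $x_0=0$, so $D\subseteq R$, and (a) gives $y_0=1$. By (b), player 2 also packs $D$ and items of $Q$ of weight $h(D)$. Its capacity constraint yields $w(D)+h(D)+1\le T$, which is (3). ∎

Adding players with zero payoffs and no interactions extends the hardness to every fixed $n\ge2$.

## 5 Concluding Remarks

The equilibrium closure is the convex hull of the lifted equilibria. It can be strictly smaller than the set $\mathcal E$ of [5], so the perfect equilibrium formulation should be defined as $\operatorname{conv}(\lambda(\mathcal N))$. For the *KPG*, the existential quantifier does not require an interdiction budget. An indifferent player can carry it, while matching pennies on one unit-weight item removes every equilibrium in which the residual capacity could be filled exactly.
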